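# DISCO analysis: An elementary proof by inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance components (DISCO) analysis splits the total dispersion of $K$ samples, measured by a power $\alpha\in(0,2]$ of Euclidean distance, into nonnegative between-sample and within-sample parts. For $\alpha<2$ the between-sample part vanishes only when the empirical distributions coincide. The standard proofs represent the power of distance by a singular integral. We obtain the theorem from the binomial series and the distance formula for inversion in a sphere, with no integral representation and no characteristic functions. The same argument treats arbitrary distributions, and shows that the DISCO test is consistent whenever moments of order $\alpha$ are finite.

## 1. Introduction

One-way analysis of variance (ANOVA) compares the means of $K$ populations through the identity $SS(\mathit{total})=SST+SSE$, in which the treatment and error terms are sums of squares. To compare whole distributions $G_1,\dots,G_K$ on $\mathbb R^p$, that is, to test

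$$H_0:\ G_1=\cdots=G_K, \tag{1.1}$$

Rizzo and Székely (2010) replaced squared distance by $\|x-y\|^\alpha$, $0<\alpha\le2$. Their main theorem is a decomposition $T_\alpha=S_\alpha+W_\alpha$ of total dispersion into nonnegative components.

The identity itself takes one line. The difficulty is that $S_\alpha$ is defined by differences of mean distances, so neither its sign nor its zeros are evident. Both come from the energy inequality, Theorem 1 below. Rizzo and Székely cite that inequality for general $p$, and their separate argument for $p=1$ needs $\alpha=1$ (Remark 1). We prove it for all $p$ and $\alpha$, including the case of equality.

Our method is to write $\|x-y\|^\alpha$ as an explicit sum of squares. On a sphere, the binomial series does this at once. One inversion carries $\mathbb R^p$ to a sphere, and a second inversion cancels the distortion caused by the first. The terms of the resulting sum are weighted monomials, which makes the case of equality easy.

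The shortest earlier proofs known to us start from an integral representation.

- Székely and Rizzo (2005) integrate $(1-\cos\langle t,x\rangle)\|t\|^{-p-\alpha}$ over $\mathbb R^p$, and then use the uniqueness theorem for characteristic functions.
- Following Schoenberg (1938), one can integrate $(1-e^{-t\|x\|^2})t^{-1-\alpha/2}$ over $t>0$. This requires a separate proof that the Gaussian kernel is strictly positive definite. See Mattner (1997), Guella (2021) and, for finite sets, Duchesne and Simon (2026, Lemma 3.10).
- For $\alpha=1$, one can combine Crofton's formula with the Cramér–Wold theorem. See Lyons (2013, Section 3).

The present proof needs neither the integral nor the accompanying theorem. For samples, its only analytic ingredient is the binomial series. For arbitrary distributions we add basic properties of expectation and the Weierstrass theorem: a continuous function on a compact subset of Euclidean space is a uniform limit of polynomials.

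Several of the ideas are borrowed. The existence of a sum-of-squares representation is due to Schoenberg (1937), and its use for energy distances is explained by Lyons (2013) and Sejdinovic et al. (2013). Power series in the inner product on spheres go back to Schoenberg (1942), and Steinwart (2001) combined monomial expansions of kernels with polynomial approximation. The closest precedent is Monod's (2018) direct proof of the theorem of Monod and Py (2018) on fractional powers of kernels of hyperbolic type. Our Proposition 1 can be viewed as a counterpart of that power series argument on the boundary of hyperbolic space. What we contribute is the construction by two inversions and the resulting proof of the energy inequality with its case of equality.

Section 2 contains the complete proof of the decomposition. Consistency is proved in Section 3, and Section 4 treats factorial designs and responses in Hilbert space.

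## 2. Distance components

### 2.1. DISCO statistics

Let $A_1,\dots,A_K$ be samples in $\mathbb R^p$ of sizes $n_1,\dots,n_K$, and let $A$ be the pooled sample, of size $N$. Sums over a sample count repeated values. Put

$$g_\alpha(B,C)=\frac1{|B|\,|C|}\sum_{b\in B}\sum_{c\in C}\|b-c\|^\alpha,\qquad g_{jk}=g_\alpha(A_j,A_k).$$

The total, within-sample and between-sample dispersions are

$$T_\alpha=\frac N2\,g_\alpha(A,A),\qquad W_\alpha=\sum_j\frac{n_j}2\,g_{jj},\qquad S_\alpha=\sum_{j<k}\frac{n_jn_k}{2N}\,(2g_{jk}-g_{jj}-g_{kk}).$$

### 2.2. Powers of distance as sums of squares

The *inverse* of a nonzero vector $a$ in a real inner product space is $a^*=a/\|a\|^2$. Expanding the square gives

$$\|a^*-b^*\|^2=\frac{\|a-b\|^2}{\|a\|^2\,\|b\|^2}. \tag{2.1}$$

Let $\Sigma$ be the unit sphere of $\mathbb R^{p+1}$, and let $e=(0,\dots,0,1)$. For $x\in\mathbb R^p$ put

$$\tilde x=(x,-\tfrac12),\qquad s(x)=e+\tilde x^{\,*},\qquad w(x)=\|\tilde x\|^\alpha=\|s(x)-e\|^{-\alpha}.$$

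Since $\|e+a^*\|^2=1+(2\langle e,a\rangle+1)/\|a\|^2$, the point $e+a^*$ lies on $\Sigma$ exactly when the last coordinate of $a$ is $-\frac12$. Inversion is continuous and is its own inverse, so $s$ is a homeomorphism of $\mathbb R^p$ onto $\Sigma\setminus\{e\}$. It is a stereographic projection.

For a sequence $I=(i_1,\dots,i_m)$ of length $|I|=m\ge1$ with entries in $\{1,\dots,p+1\}$, let $u_I$ denote the monomial $u_{i_1}\cdots u_{i_m}$ in the coordinates of $u$.

**Proposition 1.** *Let $0<\alpha<2$. There are constants $c_I>0$ such that the functions*

$$f_I(x)=c_I\,w(x)\,[\,s(x)_I-e_I\,]$$

*satisfy*

$$\|x-y\|^\alpha=\sum_I\bigl(f_I(x)-f_I(y)\bigr)^2,\qquad x,y\in\mathbb R^p. \tag{2.2}$$

*Proof.* Put $\beta=\alpha/2$. For $|t|<1$ the binomial series is

$$(1-t)^\beta=1-\sum_{m\ge1}b_mt^m,\qquad b_m=\frac{\beta}{m!}\prod_{k=1}^{m-1}(k-\beta)>0.$$

Letting $t\uparrow1$ shows that $\sum b_m=1$. Hence the series converges uniformly on $[-1,1]$, and there $(1-t)^\beta=\sum b_m(1-t^m)$.

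Set $c_I=(2^{\beta-1}b_{|I|})^{1/2}$ and $\Psi(u)=(c_Iu_I)_I$. Because $\sum_{|I|=m}u_Iv_I=\langle u,v\rangle^m$, the map $\Psi$ sends $\Sigma$ into $\ell^2$, and for $u,v\in\Sigma$,

$$\|\Psi(u)-\Psi(v)\|^2=2^\beta\sum_m b_m\bigl(1-\langle u,v\rangle^m\bigr)=\bigl(2-2\langle u,v\rangle\bigr)^\beta=\|u-v\|^\alpha.$$

In particular, $\Psi(s(x))-\Psi(e)$ has squared norm $1/w(x)$, so its inverse is the vector $(f_I(x))_I$. Apply (2.1), first in $\ell^2$ and then in $\mathbb R^{p+1}$:

$$\sum_I\bigl(f_I(x)-f_I(y)\bigr)^2=w(x)\,w(y)\,\|s(x)-s(y)\|^\alpha=\|\tilde x-\tilde y\|^\alpha=\|x-y\|^\alpha.\qquad\square$$

When $\alpha=2$, we let the $f_I$ be the $p$ coordinate functions. Then (2.2) holds for every $\alpha\in(0,2]$.

### 2.3. DISCO decomposition

For independent random vectors $X$ and $Y$, with independent copies $X'$ and $Y'$, the energy distance is

$$\mathcal E_\alpha(X,Y)=2E\|X-Y\|^\alpha-E\|X-X'\|^\alpha-E\|Y-Y'\|^\alpha.$$

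**Theorem 1.** *Let $0<\alpha\le2$, and let $X,Y$ be independent random vectors in $\mathbb R^p$ with finite moments of order $\alpha$.*

*(i) We have $\mathcal E_\alpha(X,Y)\ge0$.*

*(ii) For $\alpha<2$, equality holds if and only if $X$ and $Y$ have the same distribution.*

*(iii) For $\alpha=2$, equality holds if and only if $EX=EY$.*

*Proof.* By (2.2),

$$V(X):=\sum_I\operatorname{Var}f_I(X)\le\sum_IE\bigl(f_I(X)-f_I(0)\bigr)^2=E\|X\|^\alpha<\infty,$$

and similarly for $Y$. The terms of (2.2) are nonnegative, so we may take expectations term by term. By independence,

$$E\|X-Y\|^\alpha=V(X)+V(Y)+\sum_I\bigl(Ef_I(X)-Ef_I(Y)\bigr)^2.$$

As special cases, $E\|X-X'\|^\alpha=2V(X)$ and $E\|Y-Y'\|^\alpha=2V(Y)$. Therefore

$$\mathcal E_\alpha(X,Y)=2\sum_I\bigl(Ef_I(X)-Ef_I(Y)\bigr)^2. \tag{2.3}$$

This proves (i), (iii) and the "if" part of (ii).

Now let $\alpha<2$ and $\mathcal E_\alpha(X,Y)=0$. Every $c_I$ is positive, so (2.3) shows that

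$$E\bigl[w(X)\{q(s(X))-q(e)\}\bigr]=E\bigl[w(Y)\{q(s(Y))-q(e)\}\bigr] \tag{2.4}$$

for every monomial $q$, and hence for every polynomial. Since $w(x)\le1+\|x\|^\alpha$, both $w(X)$ and $w(Y)$ are integrable. The Weierstrass theorem therefore extends (2.4) to all continuous $q$ on $\Sigma$.

Given a bounded continuous function $h$ on $\mathbb R^p$, take

$$q(u)=\|u-e\|^\alpha\,h(s^{-1}(u))\quad(u\ne e),\qquad q(e)=0.$$

This function is continuous, and (2.4) becomes $Eh(X)=Eh(Y)$. As $h$ is arbitrary, the two distributions agree. $\square$

**Corollary 1.** *For $0<\alpha\le2$ we have $S_\alpha\ge0$. For $\alpha<2$, equality holds if and only if $A_1,\dots,A_K$ have the same empirical distribution. For $\alpha=2$, it holds if and only if they have the same mean.*

*Proof.* If $X$ and $Y$ are independent uniform draws from $A_j$ and $A_k$, then $2g_{jk}-g_{jj}-g_{kk}=\mathcal E_\alpha(X,Y)$. Apply Theorem 1 to each term of $S_\alpha$. $\square$

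For this corollary even the Weierstrass theorem can be omitted. Given $z\in A$, the polynomial

$$q(u)=\|u-e\|^2\prod_{a\in A,\ a\ne z}\|u-s(a)\|^2$$

is positive at $s(z)$, and vanishes at $e$ and at the images of all other sample values. With this $q$, (2.4) gives $P(X=z)=P(Y=z)$ directly.

**Theorem 2.** *For all $K\ge2$, $p\ge1$ and $0<\alpha\le2$, and for arbitrary sample sizes,*

$$T_\alpha=S_\alpha+W_\alpha,\qquad S_\alpha\ge0,\qquad W_\alpha\ge0.$$

*Proof.* Since $\sum_kn_k=N$,

$$T_\alpha-W_\alpha=\frac1{2N}\sum_{j,k}n_jn_k\,(g_{jk}-g_{jj})=S_\alpha,$$

where the last step pairs the terms $(j,k)$ and $(k,j)$. The terms of $W_\alpha$ are nonnegative, and $S_\alpha\ge0$ by Corollary 1. $\square$

The main theorem is now proved. The proof also identifies each component. Let $SS_I(\mathit{total})$, $SST_I$ and $SSE_I$ be the ordinary ANOVA sums of squares of the univariate response $f_I(a)$, $a\in A$.

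**Corollary 2.** *For $0<\alpha\le2$,*

$$T_\alpha=\sum_ISS_I(\mathit{total}),\qquad S_\alpha=\sum_ISST_I,\qquad W_\alpha=\sum_ISSE_I.$$

*In particular, the case $p=1$, $\alpha=2$ is classical ANOVA.*

*Proof.* For real $z_1,\dots,z_n$ we have $\frac1{2n}\sum_{i,l}(z_i-z_l)^2=\sum_i(z_i-\bar z)^2$. Together with (2.2), this gives the formulas for $T_\alpha$ and $W_\alpha$. Subtraction gives the formula for $S_\alpha$. $\square$

**Remark 1.** The univariate argument of Rizzo and Székely (2010) uses the formula

$$E|X-Y|^\alpha=\int_{\mathbb R}\alpha|u|^{\alpha-1}\bigl[P(X<u<Y)+P(Y<u<X)\bigr]\,du.$$

For $X=1$ and $Y=2$ this reads $1=2^\alpha-1$, which fails unless $\alpha=1$. Their theorem is unaffected. Also, their condition $A_1=\cdots=A_K$ for $S_\alpha=0$ should be read as equality of empirical distributions, as the samples $\{0\}$ and $\{0,0\}$ show.

## 3. DISCO hypothesis tests

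Now let $A_j$ consist of the first $n_j$ terms of an i.i.d. sequence with distribution $G_j$. The $K$ sequences are independent, and $N>K$.

### 3.1. The $F_\alpha$ ratio and its permutation distribution

The DISCO test rejects (1.1) for large values of

$$F_\alpha=\frac{S_\alpha/(K-1)}{W_\alpha/(N-K)}.$$

We set $F_\alpha=0$ if $T_\alpha=0$, and $F_\alpha=\infty$ if $W_\alpha=0<T_\alpha$. Let $F_\alpha^\pi$ be the ratio computed after a uniform random permutation $\pi$ of the pooled sample.

The following bound removes the need for a limit distribution. It comes from Markov's inequality, which Rindt, Sejdinovic and Steinsaltz (2020) use in a similar way for tests of independence.

**Proposition 2.** *For any fixed data and $0<c\le\infty$,*

$$P_\pi(F^\pi_\alpha\ge c)\le\frac1c+\frac{K-1}{N-1}.$$

The calculation is in the Appendix.

### 3.2. Consistency

Fix a level $\alpha_0\in(0,1)$. The test may compare $F_\alpha$ with a fixed critical value, or with the upper $\alpha_0$ percentile of its distribution under a null model. Alternatively, it may reject when the permutation $p$-value is at most $\alpha_0$. That $p$-value may be exact, or estimated from a fixed number $R$ of random permutations with $1/(R+1)\le\alpha_0$.

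**Theorem 3.** *Let $0<\alpha<2$. Suppose that (1.1) is false and that every $G_j$ has a finite moment of order $\alpha$. As $\min_jn_j\to\infty$, we have $F_\alpha\to\infty$ almost surely, and the power of each version of the test tends to one.*

This contains Theorem 3 of Rizzo and Székely (2010), which assumes finite second moments and positive limits for the proportions $n_j/N$.

*Proof.* Choose $j,k$ with $G_j\ne G_k$. By Theorem 1 and (2.3), some $f_I$ has different means under $G_j$ and $G_k$. Let $\bar f_j$ and $\bar f_k$ be its averages over $A_j$ and $A_k$. Corollary 2 and the strong law of large numbers give, almost surely,

$$S_\alpha\ge SST_I\ge\tfrac12\min(n_j,n_k)\,(\bar f_j-\bar f_k)^2\longrightarrow\infty.$$

A sum of squared deviations is smallest about the mean, so

$$W_\alpha=\sum_JSSE_J\le\sum_J\sum_{a\in A}\bigl(f_J(a)-f_J(0)\bigr)^2=\sum_{a\in A}\|a\|^\alpha.$$

By the strong law in each sample, $W_\alpha/(N-K)$ is almost surely bounded. Thus $F_\alpha\to\infty$, which settles the case of a fixed critical value.

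Under any null model, $F_\alpha$ and $F^\pi_\alpha$ have the same distribution. Averaging Proposition 2 over the data shows that the upper $\alpha_0$ percentile is at most $2/\alpha_0$ for large $N$. This settles the second case.

Under the alternative, Proposition 2 with $c=F_\alpha$ shows that the exact permutation $p$-value tends to zero almost surely. Given the data, the chance that any of $R$ replicates reaches $F_\alpha$ is at most $R$ times that value. Hence the estimate $(1+\#\{r:F_\alpha^{\pi_r}\ge F_\alpha\})/(R+1)$ equals $1/(R+1)$ with probability tending to one. $\square$

## 4. The decomposition in more general settings

### 4.1. Factorial designs

The multi-factor components of Rizzo and Székely (2010, Section 4) are fixed linear combinations of one-way components. By Corollary 2, each is the sum over $I$ of the same combination of ANOVA sums of squares for the response $f_I$. In a balanced complete factorial design, these combinations are the classical main effect, interaction and residual sums of squares. All the distance components are then nonnegative.

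Some condition on the design is necessary. If two factors coincide and each level holds one observation, the residual of the additive model is $T_\alpha-T_\alpha-T_\alpha=-T_\alpha$.

### 4.2. Responses in Hilbert space

Theorem 1 is known to hold in a separable real Hilbert space (Lyons (2013), Guella (2021)). Our proof gives this with one change.

Take coordinates in an orthonormal basis, and let $e$ be an additional unit vector orthogonal to the space. The series $\sum_{|I|=m}u_Iv_I=\langle u,v\rangle^m$ converges absolutely, so Proposition 1 and (2.3) hold as before.

The difference between the two sides of (2.4) is $\int q\,d\sigma$ for a finite signed Borel measure $\sigma$ on $\Sigma$. If $\alpha<2$ and $\mathcal E_\alpha(X,Y)=0$, this difference vanishes for every polynomial in finitely many coordinates. By the Weierstrass theorem on cubes, all finite-dimensional marginals of $\sigma$ are zero. The coordinates generate the Borel sets, so $\sigma=0$. Thus (2.4) holds for the bounded function $q$ built from $h$, and again $Eh(X)=Eh(Y)$. Theorems 2 and 3 follow without change.

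## 5. Summary

Two inversions turn the binomial series into a sum-of-squares formula for $\|x-y\|^\alpha$, so the DISCO decomposition is a sum of ordinary ANOVA decompositions. At $\alpha=2$ the series stops at the linear term, and only means are compared. For $\alpha<2$ every monomial receives positive weight, and every difference between distributions is detected.

## Appendix: Proof of Proposition 2

The total $T_\alpha$ does not depend on $\pi$, and the claim is trivial if $T_\alpha=0$. Otherwise, let $\delta$ be the average of $\|a-b\|^\alpha$ over pairs of distinct positions in the pooled sample. Then

$$T_\alpha=\frac{N-1}2\,\delta,\qquad E_\pi W^\pi_\alpha=\sum_j\frac{n_j-1}2\,\delta=\frac{N-K}2\,\delta.$$

By Theorem 2, the variable $Z=S^\pi_\alpha/T_\alpha$ lies in $[0,1]$ and has mean $\rho=(K-1)/(N-1)$. Moreover,

$$F^\pi_\alpha=\frac{1-\rho}{\rho}\cdot\frac{Z}{1-Z}.$$

For finite $c$, Markov's inequality gives

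$$P_\pi(F^\pi_\alpha\ge c)=P_\pi\Bigl(Z\ge\frac{c\rho}{1-\rho+c\rho}\Bigr)\le\frac{1-\rho+c\rho}{c}\le\frac1c+\rho.$$

Letting $c\to\infty$ covers the remaining case. $\square$
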